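# Every facet of a cut polytope is a quotient of a facet for the complete graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Triangular elimination turns facets of the cut polytope of the complete graph into facets for other graphs, and in particular into tight Bell inequalities. Some facets cannot be reached in this way. We ask what happens when nodes may be repeated, and show that then nothing is missed. Every facet of the cut polytope of a graph $G$ is obtained from a facet for a complete graph by identifying nodes along a graph homomorphism to $G$. Consequently, the Bell inequalities produced by triangular elimination detect every bipartite state that is nonlocal for two-outcome measurements, and the supremum of their correlation violation ratios is the Grothendieck constant. Combining the construction with repeated triangular elimination, we also prove that every facet is a collapsing of a facet for a complete graph whose support is bipartite and has arbitrarily large girth.

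## 1 Introduction

**Cut polytopes of complete and general graphs.** The cut polytope $\mathrm{CUT}^\square(G)$ of a graph on $n$ nodes is a projection of $\mathrm{CUT}^\square_n=\mathrm{CUT}^\square(K_n)$. A facet of the projection is usually a sum of several facets of $\mathrm{CUT}^\square_n$, in which the coefficients of the missing edges cancel. Avis, Imai and Ito [3], extending [4], showed how to start from a single facet instead. Their *triangular elimination* replaces each unwanted edge by a path through a new node. The new nodes have degree two in the support, which is impossible in a non-triangle facet for the complete graph [3, Lemma 5].

Facets for complete graphs can nevertheless be sparse. The circulant inequalities of Poljak and Turzík [15] have 4-regular supports, but these contain cycles of length at most four. Apart from a single edge, we know of no earlier example whose support is bipartite or has larger girth. For collapsing and lifting in general, see [7, 9].

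**Relation to Bell inequalities.** Tight two-party Bell inequalities with two outcomes are the facets of $\mathrm{CUT}^\square(K_{1,r,s})$. Tight correlation inequalities are the facets of $\mathrm{CUT}^\square(K_{r,s})$. Triangular elimination gives many of them [4], but not all: Yang and Qian [19, Proposition 5.5] give an infinite family of exceptions.

Its strength as a test of nonlocality has been studied through examples. Ito, Imai and Avis [12] tested 89 triangular eliminations and found none stronger than the CHSH inequality on two-qubit Werner states. Vértesi [18] later found stronger inequalities, which have the form of triangular eliminations. Their violation ratios tend to $3/2$, and reach $1.417$ on the singlet. The optimal ratios over all correlation inequalities are the Grothendieck constants $K_G>1.67$ and $K_G(3)>1.436$ (see [8, 18]).

An experimenter may use the same measurement for several settings of an inequality. This suggests a question which, to our knowledge, has not been asked: *does triangular elimination give all tight Bell inequalities up to repetition of settings?*

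**Our results.** The answer is yes, and the reason applies to every graph. We show that every facet has a *cloning* which is a facet for a complete graph (Theorem 1). In a cloning each node is replaced by many copies, and terms occur only between copies of adjacent nodes. Thus, after repeating nodes, there is nothing left to eliminate. For Bell inequalities this gives completeness (Corollary 1) and the exact violation ratios (Corollary 2).

By performing triangular elimination before cloning, we show that every facet is a collapsing of a facet for a complete graph with bipartite support of arbitrarily large girth (Theorem 2). Cloning alone cannot achieve this (Proposition 2).

The first construction uses the idea of the long code [6], in which coordinate functions on a cube are optimal solutions. Its validity rests on an inequality of Kahn and Park [13]. The second is in the spirit of the sparse incomparability lemma [14], and uses random Cayley graphs as in [2, 10].

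**Organization of the paper.** Section 2 fixes notation. Section 3 introduces cloning and proves Theorem 1. Section 4 treats large girth, and Section 5 treats Bell inequalities. Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Cut polytope

For $G=(V,E)$, the polytope $\mathrm{CUT}^\square(G)$ is the convex hull of the vectors $((1-z_iz_j)/2)_{ij\in E}$ with $z\in\{\pm1\}^V$. We write a linear inequality as $f\ge0$, where
$$f(z)=c-a(z),\qquad a(z)=\sum_{ij\in E}a_{ij}z_iz_j .$$
The constant $c$ is the mean of $f$ over $\{\pm1\}^V$. It is therefore positive if $f$ is valid and nonzero, and we always scale it to $1$.

The *support graph* $G(f)=(V(f),E(f))$ consists of the edges with $a_{ij}\neq0$ and their ends. We regard $f$ as a function on $[-1,1]^{V(f)}$. Since $f$ is affine in each variable, a valid $f$ is nonnegative on this cube. A *zero* is a point of the cube where $f$ vanishes, and a *root* is a zero with all coordinates $\pm1$. Every rounding of the fractional coordinates of a zero to $\pm1$ is a root. The set $R(f)$ of roots is closed under negation.

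A node $i$ is *loose* at a root $r$ if changing the sign of $r_i$ gives another root, that is, if $\partial_ia(r)=0$. Such single changes divide $R(f)$ into connected *components*. An edge $ij$ is *frustrated* by $z$ if $a_{ij}z_iz_j<0$.

We identify facets with their inequalities and use two standard facts [9].

- **(F1)** The facets of $\mathrm{CUT}^\square(G)$ are the extreme points of the polytope of valid inequalities with $c=1$.
- **(F2)** If $f$ is a facet of $\mathrm{CUT}^\square(G)$, every function $c'-\sum_{ij\in E}a'_{ij}z_iz_j$ vanishing on its roots is a multiple of $f$.

By (F1), a facet for $G$ is a facet for every subgraph containing its support. We call $f$ *irreducible* if it is a facet for $G(f)$, and a *complete facet* if it is a facet for the complete graph on $V(f)$. An irreducible $f$ has connected support, since otherwise it splits into two valid inequalities on disjoint variables.

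### 2.2 Operations on inequalities

Let $F$ be an inequality and $\pi:V(F)\to V$ any map. For $z\in[-1,1]^V$, let $\pi^*z$ be the vector with coordinates $z_{\pi(k)}$. A positive multiple of the function $z\mapsto F(\pi^*z)$ is a *collapsing* of $F$. Collapsing preserves validity.

The *triangular elimination* of an edge $ij$ adds to $f$ the triangle inequality
$$|a_{ij}|(1-z_iz_w)+a_{ij}(z_iz_j-z_wz_j)\ge0,$$
where $w$ is a new node. This subdivides $ij$. If $f$ is irreducible and has at least two edges, the result is irreducible ([3, Theorem 4]; see also [5, Corollary 2.10]). To pass from a complete graph to a complete bipartite graph, one divides the nodes between the two parties and eliminates all edges within each party.

**Example 1.** The inequality $u^{\mathrm T}Dv\le10$ with
$$D=\begin{pmatrix}2&1&1&2\\1&1&2&-2\\1&2&-2&-1\\2&-2&-1&-1\end{pmatrix}$$
is a facet of $\mathrm{CUT}^\square(K_{4,4})$ (see [11]). It is tight at only 16 cuts, so it is not a facet of the 28-dimensional polytope $\mathrm{CUT}^\square_8$. Its support has no node of degree two. Hence it is not a triangular elimination of a complete facet.

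## 3 Cloning for general graphs

### 3.1 Definition and basic properties

**Definition 1 (Cloning).** A *cloning* of a valid inequality $f$ is a valid inequality $F$ together with a graph homomorphism $\pi:G(F)\to G(f)$ such that $F(\pi^*z)=f(z)$ for all $z$.

The map $\pi$ is necessarily onto. Nodes in the *fibre* $\pi^{-1}(i)$ are said to lie *over* $i$. A *transversal* is a choice of one node from each fibre. A cloning of a cloning of $f$ is a cloning of $f$.

**Theorem 1.** *For every graph $G$, every facet of $\mathrm{CUT}^\square(G)$ has a cloning which is a complete facet.*

We will force unwanted coefficients to vanish by means of the following notion.

**Definition 2 (Free set).** A set $S\subseteq V(f)$ is *free* for a valid $f$ if some zero $z$ has $z_i=0$ for all $i\in S$.

**Lemma 1.** *Free sets are independent in $G(f)$. If $S$ is free for $f$, then every subset of $\pi^{-1}(S)$ is free for any cloning $(F,\pi)$ of $f$.*

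*Proof.* Suppose $z$ is a zero with $z_i=z_j=0$. Replacing these coordinates by $s,t$ gives $\alpha s+\alpha't-a_{ij}st\ge0$ on $[-1,1]^2$. This forces $\alpha=\alpha'=0$, and then $a_{ij}=0$. For the second claim, $\pi^*z$ is a zero of $F$ whenever $z$ is a zero of $f$. ∎

**Lemma 2.** *Let $f$ be irreducible and let $(F,\pi)$ be a cloning of $f$. Let $H\supseteq G(F)$ be a graph on $V(F)$ for which $\pi$ is still a homomorphism to $G(f)$.*

1. *There is an irreducible cloning $F'$ of $f$, along the restriction of $\pi$, which has $G(F')\subseteq H$ and vanishes at every zero of $F$.*
2. *If every pair of nodes nonadjacent in $H$ is free for $F$, then $F'$ can be chosen to be a complete facet.*

*Proof.* Write $F$ as a convex combination, with positive weights, of facets $F_t$. Use facets for $H$ in case 1 and facets for the complete graph on $V(F)$ in case 2. Each $F_t$ vanishes at every zero of $F$. In case 2, Lemma 1 then gives $G(F_t)\subseteq H$.

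In both cases the functions $F_t(\pi^*z)$ are valid, have constant term $1$, and are supported in $G(f)$. Their convex combination is $f$, so by (F1) each of them equals $f$. Take any $F_t$ as $F'$. ∎

### 3.2 Making an independent set free

Let $\mathcal P(V)$ be the set of pairs $x,y\in\{0,\pm1\}^V$ with $|x_i|+|y_i|=1$ for all $i$. We write $\circ$ for the coordinatewise product and $\mathbf 1$ for the all-ones vector.

**Definition 3 (Rigidity).** A valid inequality $f$ with root set $R$ is *rigid* if the following hold.

- **(R1)** For each node there is a root at which it is not loose.
- **(R2)** If $(x,y)\in\mathcal P(V(f))$ and $x+r\circ y\in R$ for all $r\in R$, then either $y=\pm\mathbf 1$ or the support of $y$ is independent in $G(f)$.

**Lemma 3.** *Irreducible inequalities are rigid.*

*Proof.* The function $z_i\,\partial_ia(z)$ is nonzero and has no constant term. By (F2) it cannot vanish on $R$, which proves (R1).

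For (R2), average the equations $f(x\pm r\circ y)=0$. This shows that $1-a(x)-a(z\circ y)$ vanishes for all $z\in R$, so it equals $\lambda f(z)$ for some $\lambda$. Comparing coefficients gives $\lambda=f(x)\ge0$ and $y_iy_j=\lambda$ for every edge $ij$. If $\lambda=0$, the support of $y$ is independent. Otherwise $\lambda=1$, and $y=\pm\mathbf 1$ by connectedness. ∎

Let $Q_m=\{\pm1\}^m$, with the uniform measure $\mu$, and let $\theta=\log_2(3/2)<1$. For $A\subseteq Q_m$, let $n_A(\omega)$ be the number of neighbours of $\omega$ outside $A$ if $\omega\in A$, and $0$ otherwise. Kahn and Park [13, Theorem 1.1] proved that
$$\mathbb E\,n_A^\theta\ge2\mu(A)(1-\mu(A)).$$
We need the following form of their Corollary 3.2.

**Lemma 4.** *Let $s:Q_m\to\{0,\pm1\}$ be odd and let $p=\Pr[s=0]$. For a random point $\omega$ and a random neighbour $\omega'$,*
$$\Pr[s(\omega)s(\omega')=-1]\ge(1-3m^\theta p)/m.$$

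*Proof.* Call this probability $w$, and take $A=\{s\ge0\}$, which has measure $(1+p)/2$. Use $n_A^\theta\le n_A$ where $s=1$, and $n_A^\theta\le m^\theta$ where $s=0$. This gives $mw/2+m^\theta p\ge(1-p^2)/2$, and the claim follows from $p^2\le m^\theta p$. ∎

The next definition, and part (ii) of the proposition, are needed only in Section 4.

**Definition 4.** Let $F$ be a cloning of $f$ and let $U\subseteq V(f)$. A component of $R(F)$ is *plain* if the restriction of each of its members to each transversal is a root of $f$. It is *$U$-frozen* if its members agree at all nodes not over $U$, and take both signs on every fibre not over $U$.

**Proposition 1.** *Let $f$ be rigid and let $U$ be a nonempty independent set in $G(f)$. Then $f$ has a cloning $F$ with the following properties.*

*(i) Every set of nodes lying over distinct elements of $U$ is free.*

*(ii) Every component of $R(F)$ is plain or $U$-frozen.*

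*Proof.* Write $f=1-a$, $V=V(f)$ and $R=R(f)$.

*Step 1: an auxiliary form.* For $r$ uniform in $R$, put
$$b(y)=\mathbb E_r\,a(r\circ y)=\sum_{ij\in E(f)}b_{ij}y_iy_j,\qquad h_u=\sum_jb_{uj}=\mathbb E_r\,r_u\partial_ua(r).$$
Then $b(\mathbf 1)=1$. Validity gives $r_u\partial_ua(r)\ge0$ at every root, so $h_u>0$ by (R1).

For $(x,y)\in\mathcal P(V)$, the symmetry $R=-R$ gives
$$1-a(x)-b(y)=\mathbb E_r\,f(x+r\circ y)\ge0.$$
By (R2), equality implies $y=\pm\mathbf 1$ or $b(y)=0$. Since $\mathcal P(V)$ is finite, there is $C>0$ such that
$$b(y)\le C\,(1-a(x)-b(y))\quad\text{for all }(x,y)\in\mathcal P(V)\text{ with }y\neq\pm\mathbf 1. \tag{1}$$
Increase $C$ so that also $\sum_j|a_{uj}|\le Ch_u$ for all $u$. Set
$$h=\sum_{u\in U}h_u,\qquad\beta=\frac1{2C+1},\qquad\eta=\frac h{m-h},$$
where the integer $m>\max(h,1)$ is so large that $3\eta m^\theta<\beta$. Then $(\beta+\eta)C\le1-\beta$, and (1) yields
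$$(1-\beta)a(x)+(1+\eta)b(y)\le1-\beta\quad\text{if }y\neq\pm\mathbf 1. \tag{2}$$

*Step 2: the construction.* Choose $\omega=(\omega^u)_{u\in U}\in Q_m^U$ and $t=(t_u)_{u\in U}\in\{1,\dots,m\}^U$ uniformly and independently. For $i\notin U$, let $\xi_i$ be the tensor $\bigotimes_{u\in U}\omega^u$. For $u\in U$, let $\xi_u$ be the same tensor product, but with coordinate $t_u$ of the factor $\omega^u$ replaced by $0$.

The nodes of $F$ are the pairs $(i,\xi)$, where $\xi$ is a possible value of $\xi_i$, and $\pi(i,\xi)=i$. For a vector $Z$ indexed by these nodes, define random vectors $x,y\in\mathbb R^V$ by
$$x_i=\frac{Z(i,\xi_i)+Z(i,-\xi_i)}2,\qquad y_i=\frac{Z(i,\xi_i)-Z(i,-\xi_i)}2,$$
and put
$$F(Z)=1-(1-\beta)\,\mathbb E\,a(x)-\beta\,a(\mathbb Ex)-(1+\eta)\,\mathbb E\,b(y). \tag{3}$$

Every monomial of $F$ lies over an edge of $G(f)$. For $Z=\pi^*z$ we have $x=z$ and $y=0$, so $F(\pi^*z)=f(z)$. At this point the derivative of $F$ in $Z(i,\xi)$ is a positive multiple of $\partial_if(z)$. Hence every node belongs to the support.

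*Step 3: zeros.* For $\tau\in\{1,\dots,m\}^U$, let $Z^\tau(i,\xi)$ be the entry of the tensor $\xi$ at position $\tau$. Then $x=0$. Up to a global sign, $y$ equals $\mathbf 1$, except that $y_u=0$ for those $u\in U$ with $t_u=\tau_u$. Since $U$ is independent, $\mathbb E\,b(y)=1-h/m$. Thus $F(Z^\tau)=0$.

Given nodes $(u,\xi)$ over distinct elements of $U$, choose each $\tau_u$ to be the position of the zero in the $u$th factor of the corresponding tensor. Then $Z^\tau$ vanishes at all these nodes. So (i) follows once $F$ is shown to be valid.

*Step 4: validity.* Let $Z$ be a sign vector, so that $(x,y)\in\mathcal P(V)$ always. The coordinates $y_i$ with $i\notin U$ depend only on $\omega$. Let $s(\omega)=1$ if they all equal $1$, let $s(\omega)=-1$ if they all equal $-1$, and let $s(\omega)=0$ otherwise. The function $s$ is odd in each factor $\omega^u$. Define
$$p=\Pr[s=0],\qquad d_u=\mathbb E\big[(1-sy_u)1_{s\neq0}\big],\qquad\Delta=\sum_{u\in U}h_ud_u\ge0.$$

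When $s=0$, inequality (2) applies. When $s\neq0$, the vector $x$ is supported on $U$, so that
$$a(x)=0,\qquad b(y)=1-\sum_{u\in U}h_u(1-sy_u).$$
Therefore
$$(1-\beta)\,\mathbb E\,a(x)+(1+\eta)\,\mathbb E\,b(y)\le(1-\beta)p+(1+\eta)(1-p-\Delta). \tag{4}$$

Next write $\mathbb Ex=x'+x''$, where $x'=\mathbb E[x1_{s=0}]$. We have $x'\in[-p,p]^V$, so $a(x')\le p^2$. The vector $x''$ is supported on $U$. Moreover $|x''_u|\le d_u$, because $|x_u|=1-|y_u|\le1-sy_u$. Hence
$$a(\mathbb Ex)=a(x')+\sum_{u\in U}x''_u\,\partial_ua(x')\le p^2+Cp\Delta. \tag{5}$$

To bound $\Delta$ from below, fix $u\in U$. Let $\omega'$ be obtained from $\omega$ by negating coordinate $t_u$ of $\omega^u$. This preserves the distribution of $(\omega,t)$ and does not change $y_u$. If $s(\omega)s(\omega')=-1$, the two values of $1-sy_u$ sum to $2$. So $d_u\ge\Pr[s(\omega)s(\omega')=-1]$.

Apply Lemma 4 with the other factors of $\omega$ fixed, and average over them. This gives $d_u\ge(1-3m^\theta p)/m$. Since $(1+\eta)h/m=\eta$, we obtain
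$$(1+\eta)\Delta\ge\eta\,(1-3m^\theta p). \tag{6}$$

Substitute (4) and (5) into (3), and then use $\beta C\le1$ and (6):
$$\begin{aligned}F(Z)&\ge(1-p)(\beta p-\eta)+(1+\eta-\beta Cp)\Delta\\&\ge(1-p)\big(\beta p-\eta+(1+\eta)\Delta\big)\\&\ge p(1-p)(\beta-3\eta m^\theta)\ \ge\ 0.\end{aligned}$$

*Step 5: components.* The last bound shows that $p\in\{0,1\}$ at every root. Changing one coordinate of $Z$ affects $s$ only where $\bigotimes_u\omega^u=\pm\xi$ for a single tensor $\xi$. As $m\ge2$, this cannot change $p$ from $0$ to $1$ or back. So $p$ is constant on each component.

If $p=1$, then (2) and (3) give $0=F(Z)\ge\beta f(\mathbb Ex)$. Now $f(\mathbb Ex)$ is an average, with positive weights, of the values of $f$ on the restrictions of $Z$ to transversals. All these values vanish, so the component is plain.

If $p=0$, then $Z(i,-\xi)=-Z(i,\xi)$ for all $i\notin U$. Changing any one of these coordinates would make $p$ positive, so the component is $U$-frozen. ∎

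### 3.3 Facets and cloning

Say that a cloning of $f$ *frees* $U\subseteq V(f)$ if every set of at most two nodes over $U$ is free. By Lemma 1, this property survives further cloning.

Two successive clonings with property (i), the first for $U$ and the second for the full preimage of $U$, together free $U$. Indeed, take two nodes of the second cloning that lie over $U$. If their images in the first cloning differ, property (i) of the second cloning applies. If they have the same image $k$, then $\{k\}$ is free by property (i) of the first cloning, and Lemma 1 applies.

*Proof of Theorem 1.* The given facet $f$ is irreducible. Go through the nonempty independent sets $U$ of $G(f)$ in turn. For each, apply Proposition 1 twice, each time to the current cloning and the preimage of $U$ in it. After every application, pass to an irreducible cloning by Lemma 2(1). This keeps property (i), and by Lemma 3 it allows the next application.

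We end with an irreducible cloning $(F,\pi)$ that frees every independent set of $G(f)$. Let $H$ join $k$ and $l$ exactly when $\pi(k)\pi(l)\in E(f)$. Every pair nonadjacent in $H$ lies over an independent set, and is therefore free. Lemma 2(2) gives the required complete facet. ∎

## 4 Cloning after triangular elimination

**Theorem 2.** *For every $g\ge3$, every facet of the cut polytope of any graph is a collapsing of a complete facet whose support is bipartite and has girth greater than $g$.*

The proof has three stages. We subdivide the edges, clone while keeping track of the roots, and finally replace each edge by a sparse expander.

### 4.1 Subdivision and tame clonings

A facet $1\pm z_1z_2$ is a collapsing of a triangle inequality. We may therefore start with an irreducible $f$ having at least two edges. By the proof of Theorem 1, we may replace $f$ by an irreducible cloning in which every single node is free.

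Put $L=32g$ and $\ell=8L+8$. By repeated triangular elimination, replace each edge $ij$ by a path $P_{ij}$ of length $\ell$. Below, *path* always means one of these. The resulting inequality $f_0$ is irreducible, has bipartite support, and collapses to $f$.

The coefficients on $P_{ij}$ have equal absolute values, and their product has the sign of $a_{ij}$. Thus a sign vector is a root of $f_0$ exactly when it restricts to a root of $f$ and frustrates at most one edge on each path. An interior node of a path is loose exactly when it meets a frustrated edge.

Call a cloning $F$ of $f_0$ *tame* if each component of $R(F)$ is plain, or is $U$-frozen for some independent set $U$ of $G(f_0)$ with $|U|\le2$.

**Lemma 5.** *Let $(F,\pi)$ be a cloning of $f_0$, with $F=1-A$.*

*(a) Let $k,l$ lie over the two ends of an edge $e$. Then both are loose at $\pi^*r$ for some root $r$ of $f_0$. Either $A_{kl}$ has the sign of the coefficient of $e$, or $A_{kl}=0$ and $\{k,l\}$ is free.*

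*(b) A root in a plain component is nonconstant on at most one fibre of each path. If $F$ is tame, then at any root at most three interior fibres of each path contain loose nodes.*

*(c) If $F$ is tame, then $F$ is rigid.*

*Proof.* (a) Let $e$ lie on $P_{ij}$, where we may assume $j\notin e$. Since $\{i\}$ is free, $f$ has a root at which $i$ is loose. After changing the sign at $i$ if necessary, this root frustrates $ij$. Extend it to a root $r$ of $f_0$ that frustrates $e$. On the other paths at $i$, place any frustrated edge next to $i$. Both ends of $e$ are then loose at $r$.

Setting one end of $e$ to $0$ gives a zero of $f_0$, and hence a zero of $F$. So $k$ and $l$ are loose at $\rho=\pi^*r$. Setting coordinates $k$ and $l$ of $\rho$ to $0$ therefore gives $F$ the value $-A_{kl}\rho_k\rho_l$. This value is nonnegative and $r$ frustrates $e$, which proves (a).

(b) Let $Z$ belong to a plain component. Its restrictions to transversals form a subcube of roots of $f_0$. The varying coordinates form a free set, which is independent. If two of them lay on one path, their signs could be chosen to frustrate two edges of that path. So at most one node varies on each path.

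If a node $v$ varies, every frustrated edge of that path meets $v$, since otherwise we could again frustrate two edges. If no node varies, the frustrated edge, if any, is the same in all restrictions. Now if $k$ is loose at $Z$, then $\pi(k)$ is loose at a restriction of $Z$. This leaves at most three interior nodes of the path.

In a $U$-frozen component all loose nodes lie over $U$, so there are at most two such fibres.

(c) Each node $k$ has a neighbour $l$, which is loose at some root by (a). Changing the sign at $l$ changes $\partial_kA$. This proves (R1).

For (R2), let $(X,Y)\in\mathcal P(V(F))$ and suppose that $\psi(Z)=X+Z\circ Y$ maps roots to roots. Suppose also that $Y_kY_l\neq0$ for an edge $kl$. We must show that $Y=\pm\mathbf 1$.

Take $\rho=\pi^*r$ as in (a). Both $k$ and $l$ are loose at $\psi(\rho)$ and at $\psi(-\rho)$. They do not lie over an independent set, so these two roots belong to plain components.

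Let $r'$ be any root of $f_0$. On each fibre, $\psi(\pi^*r')$ agrees with $\psi(\rho)$ or with $\psi(-\rho)$. By (b), it is nonconstant on at most two fibres of each path. A root in a frozen component is nonconstant on at least $\ell-1$ of them. So $\psi(\pi^*r')$ also belongs to a plain component.

Consequently the restriction $(x,y)$ of $(X,Y)$ to any transversal satisfies the hypothesis of (R2) for $f_0$, which is rigid. For a transversal through $k$ and $l$, we get $y=\pm\mathbf 1$. If one node of such a transversal is exchanged, the support of $y$ still contains an edge, so again $y=\pm\mathbf 1$, with the same sign. Repeated exchanges reach all transversals. Hence $Y=\pm\mathbf 1$. ∎

**Lemma 6.** *The inequality $f_0$ has a tame cloning that frees every independent set of size at most two.*

*Proof.* The identity cloning is tame. Let $F$ be tame and let $U$ be a nonempty independent set of $G(f_0)$ with $|U|\le2$. By Lemma 5(c), Proposition 1 applies to $F$ and the preimage of $U$. We claim that the resulting cloning $F'$ is tame.

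A component of $R(F')$ that is frozen relative to $F$ is $U$-frozen relative to $f_0$. Consider instead a component $\mathcal C'$ that is plain relative to $F$. The restrictions of its members to transversals over $F$ form a connected set of roots of $F$. They therefore lie in one component $\mathcal C$ of $R(F)$.

If $\mathcal C$ is plain relative to $f_0$, so is $\mathcal C'$, because every transversal over $f_0$ extends to one over $F$. If $\mathcal C$ is $U'$-frozen, then each node of $F'$ not over $U'$ takes, throughout $\mathcal C'$, the fixed value of its image in $F$. So $\mathcal C'$ is $U'$-frozen.

This proves the claim. Now apply Proposition 1 twice for each $U$, as in Section 3.3. ∎

### 4.2 Removing short cycles

For a regular bipartite graph with $M$ nodes on each side, let $T$ denote its biadjacency matrix divided by the degree. Let $J$ be the $M\times M$ matrix with all entries $1/M$. Inner products and norms on $\mathbb R^M$ are taken with respect to the uniform probability measure.

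**Lemma 7.** *Fix a graph $H$ and $g\ge3$. For arbitrarily large $M$, one can place a regular bipartite graph between $\{k\}\times[M]$ and $\{l\}\times[M]$ for each $kl\in E(H)$, so that the union has girth greater than $g$ and*
$$\|T_{kl}-J\|\le M^{-1/(32g)}.$$

*Proof.* Let $q$ be a large prime, and identify $[M]$ with $\mathrm{GL}_2(\mathbb F_q)$, so that $M<q^4$. Put $D=\lceil q^{1/(2g)}\rceil$. Orient each edge $kl$ and choose for it $D$ independent uniform group elements $\gamma$. Join $(k,\alpha)$ to $(l,\alpha\gamma)$ for all $\alpha$.

A multiple edge or a cycle of length at most $g$ gives a nonempty reduced word, of length at most $g$ in the chosen elements, that equals the identity. There are $O(D^g)=O(\sqrt q)$ such words to exclude.

Fix a word and replace inverses by adjugates. Its upper right entry becomes an integer polynomial of degree at most $g$ in the entries of its letters. This polynomial is nonzero: $\mathrm{SL}_2(\mathbb Z)$ contains free groups of every finite rank, so the word takes a nonscalar value, and a suitable conjugate of that value has a nonzero upper right entry. Up to renaming letters there are finitely many words, so all these polynomials remain nonzero modulo large $q$. By the Schwartz–Zippel lemma, each word equals the identity with probability $O(1/q)$. The girth condition thus holds with probability tending to one.

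The matrix $T_{kl}-J$ is an average of $D$ independent matrices with mean zero and norm at most one. The matrix Hoeffding inequality [16, Theorem 1.3], applied to their self-adjoint dilations, gives
$$\Pr[\|T_{kl}-J\|\ge\lambda]\le2Me^{-D\lambda^2/8}.$$
This tends to zero for $\lambda=D^{-1/4}\le M^{-1/(32g)}$. ∎

*Proof of Theorem 2.* Let $(F,\pi)$ be the cloning of $f_0$ from Lemma 6, with $F=1-A$. Apply Lemma 7 to $G(F)$, with $M$ large, and put $\lambda=M^{-1/L}$ and $T_{lk}=T_{kl}^{\mathrm T}$. For vectors $Z_k\in[-1,1]^M$, define
$$\widehat F(Z)=1-\sum_{kl\in E(F)}A_{kl}\langle Z_k,T_{kl}Z_l\rangle .$$
This collapses to $F$, and its support is bipartite with girth greater than $g$. We prove that it is valid.

Suppose that a sign vector $Z$ minimizes $\widehat F$ and that $\widehat F(Z)<0$. Let $z_k$ be the mean of $Z_k$. Then $0\le F(z)\le\lambda\sum|A_{kl}|$. By compactness, $z$ is as close as we wish to a zero $z^*$ of $F$ when $M$ is large. Round $z^*$ to a root $\rho$. All fractional coordinates of $z^*$ are loose at $\rho$.

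By Lemma 5(b) and the choice of $\ell$, each path has a run of $2L+1$ consecutive interior fibres containing no node loose at $\rho$. On this run $z^*=\rho$. For a node $k$ in the run, let $\epsilon_k$ be the fraction of coordinates of $Z_k$ that differ from $\rho_k$.

Let $2\kappa$ be the least nonzero value of $|\partial_kA|$ over all nodes and all roots of $F$. If $k$ is in the run but not in one of its two end fibres, all its neighbours are in the run. For large $M$ we then have
$$\rho_k\sum_lA_{kl}z_l\ge\kappa.$$
At a coordinate $\alpha$ with $Z_k(\alpha)=-\rho_k$, minimality of $Z$ gives
$$\rho_k\sum_lA_{kl}(T_{kl}Z_l)(\alpha)\le0.$$
So the vector $\sum_lA_{kl}(T_{kl}-J)(Z_l-\rho_l\mathbf 1)$ has absolute value at least $\kappa$ at each such coordinate. Taking norms,
$$\kappa\sqrt{\epsilon_k}\le2\lambda\sum_l|A_{kl}|\sqrt{\epsilon_l}.$$
Thus $\epsilon_k\le K\lambda^2\max_{l\sim k}\epsilon_l$, with $K$ independent of $M$. Iterating $L$ times shows that, in the middle fibre of the run,
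$$\epsilon_k\le K^LM^{-2}<1/M.$$
Hence $Z_k$ is constant for every $k$ in that fibre.

Let $S\subseteq V(f_0)$ consist of these middle nodes, one on each path. The graph $G(f_0)-S$ is a forest, so some sign vector $\sigma$ on $V(f_0)$ frustrates none of its edges. Write $\sigma_k$ for $\sigma_{\pi(k)}$. By Lemma 5(a), $A_{kl}\sigma_k\sigma_l>0$ for every edge $kl$ with no end over $S$.

Choose $\vartheta$ uniformly in $(-1,1)$, and put $\zeta_k=\sigma_k\operatorname{sgn}(\sigma_kz_k-\vartheta)$. Then $\mathbb E\zeta_k=z_k$. If an edge $kl$ has an end over $S$, then
$$\mathbb E\,\zeta_k\zeta_l=z_kz_l=\langle Z_k,T_{kl}Z_l\rangle.$$
For every other edge,
$$\sigma_k\sigma_l\,\mathbb E\,\zeta_k\zeta_l=1-|\sigma_kz_k-\sigma_lz_l|\ge\sigma_k\sigma_l\langle Z_k,T_{kl}Z_l\rangle .$$
The last inequality follows by averaging the identity $uv=1-|u-v|$, valid for signs, over the edges of the regular bipartite graph. Consequently $\widehat F(Z)\ge\mathbb E\,F(\zeta)\ge0$, a contradiction.

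Thus $\widehat F$ is a cloning of $F$, and hence of $f_0$. Consider two nonadjacent nodes of $G(\widehat F)$. If they lie over an independent set of $G(f_0)$, they form a free set by Lemmas 6 and 1. Otherwise they lie over the two ends of an edge, and form a free set by Lemma 5(a) applied to $\widehat F$.

Lemma 2(2), with $H=G(\widehat F)$, now gives a complete facet supported in $G(\widehat F)$. It is a cloning of $f_0$, so it collapses to $f$. ∎

### 4.3 Subdivision is necessary

The cycle inequality of a signed $n$-cycle with an odd number of negative edges states that at least one edge is frustrated. The case $n=4$ is the CHSH inequality. The next result shows that the homomorphism of Theorem 1 and the girth of Theorem 2 cannot always be had together.

**Proposition 2.** *In any cloning of the cycle inequality of length $n$, every node of the support lies on a cycle of length $n$.*

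*Proof.* Let $W_0,\dots,W_{n-1}$ be the fibres in cyclic order. Each edge of the cycle is the only frustrated edge of some root, and both its ends are loose there. As in Lemma 5(a), every coefficient of the cloning has the sign of the edge below it.

Use the absolute values of the coefficients as weights, scaled to total $1$ between consecutive fibres. Validity says that the frustrated weight is always at least $1$. Looseness says that each node $k$ has the same weight $w(k)>0$ towards each of its two neighbouring fibres.

Fix $k\in W_0$ and set $T_n=\{k\}$. For $i=n-1,\dots,1$, let $T_i$ be the set of nodes in $W_i$ with a neighbour in $T_{i+1}$. Start from a root that frustrates exactly the edges between $W_0$ and $W_1$, and change the signs on $T_1\cup\dots\cup T_{n-1}$. The frustrated weight becomes
$$1-w(T_1)+\sum_{i=1}^{n-2}\big(w(T_i)-w(T_{i+1})\big)+w(T_{n-1})=1.$$
If $k$ had no neighbour in $T_1$, all edges at $k$ would now be frustrated, and changing its sign would violate the inequality. So it has such a neighbour, which closes a cycle of length $n$. ∎

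## 5 Bell inequalities from complete facets

Call a complete facet with bipartite support a *bipartite complete facet*. Assign its two parts to the two parties. All edges to be eliminated then have coefficient zero, so it is its own triangular elimination. It is also a tight correlation inequality.

**Corollary 1.** *Every tight correlation inequality is obtained from a bipartite complete facet by identifying settings of the same party. Every tight two-party, two-outcome Bell inequality is obtained in this way if, in addition, some settings may be given the constant outcome $+1$.*

*Proof.* The first statement is Theorem 1 for $K_{r,s}$.

For the second, let $f$ be a facet of $\mathrm{CUT}^\square(K_{1,r,s})$, with nodes $X,A_i,B_j$. Here $X$ represents the constant observable. Introduce new nodes $A_0,B_0$. Move each term on $XA_i$ to $A_iB_0$, and each term on $XB_j$ to $A_0B_j$. Adding a large multiple of $1-z_{A_0}z_{B_0}$ gives a valid inequality for $K_{r+1,s+1}$, which collapses to $f$ when $A_0$ and $B_0$ are identified with $X$.

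Decompose this inequality into facets. By (F1), each collapses to a nonnegative multiple of $f$, and at least one multiple is positive. Apply Theorem 1 to that facet, and give all nodes over $A_0$ and $B_0$ the constant outcome. ∎

For a valid inequality $f=1-a$, let $\nu_d(f)$ be the maximum of $\sum a_{ij}\langle v_i,v_j\rangle$ over unit vectors $v_i\in\mathbb R^d$. The Grothendieck constant $K_G(d)$ is the supremum of $\nu_d(f)$ over valid $f$ with bipartite support, and $K_G=\sup_dK_G(d)$. By Tsirelson's theorem [17], $\sup_d\nu_d(f)$ is the quantum violation ratio of a correlation inequality $f$.

**Corollary 2.**

1. *A bipartite quantum state violates some two-outcome Bell inequality if and only if it violates a bipartite complete facet.*
2. *For every $d$, the supremum of $\nu_d$ over bipartite complete facets is $K_G(d)$. In particular, the supremum of the quantum violation ratios of correlation inequalities obtained by triangular elimination from complete facets is $K_G$.*

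*Proof.* A state violating a Bell inequality violates a tight one. In Corollary 1, use the same measurement for identified settings, and the trivial measurement for constant settings. This proves the first statement.

Since $\nu_d$ is convex, $K_G(d)$ is its supremum over facets for bipartite graphs. Cloning cannot decrease $\nu_d$, because all nodes of a fibre may receive the same vector. Theorem 1 completes the proof. ∎

In particular, triangular eliminations detect two-qubit Werner states at every visibility above $1/K_G(3)$, which is the exact threshold for projective measurements [1].

## 6 Concluding remarks

The clonings constructed here are very large. Each use of Proposition 1 is at least exponential, and we apply it repeatedly. We do not know whether polynomially many nodes suffice in Theorem 1, nor the size of the smallest bipartite complete facet other than a single edge. It is also open whether the supports in Theorem 2 can have bounded degree, and whether bipartite complete facets of arbitrarily large girth can have violation ratio approaching $K_G$.

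## References

1. A. Acín, N. Gisin, B. Toner. Grothendieck's constant and local models for noisy entangled quantum states. *Phys. Rev. A* 73 (2006), 062105.
2. N. Alon, Y. Roichman. Random Cayley graphs and expanders. *Random Structures Algorithms* 5 (1994), 271–284.
3. D. Avis, H. Imai, T. Ito. Generating facets for the cut polytope of a graph by triangular elimination. *Math. Program.* 112 (2008), 303–325. Numbering as in arXiv:math/0601375.
4. D. Avis, H. Imai, T. Ito, Y. Sasaki. Two-party Bell inequalities derived from combinatorics via triangular elimination. *J. Phys. A* 38 (2005), 10971–10987.
5. F. Barahona, A. R. Mahjoub. On the cut polytope. *Math. Program.* 36 (1986), 157–173.
6. M. Bellare, O. Goldreich, M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.* 27 (1998), 804–915.
7. C. De Simone, M. Deza, M. Laurent. Collapsing and lifting for the cut cone. *Discrete Math.* 127 (1994), 105–130.
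8. S. Designolle, T. Vértesi, S. Pokutta. Better bounds on finite-order Grothendieck constants. arXiv:2409.03739.
9. M. Deza, M. Laurent. *Geometry of Cuts and Metrics.* Springer, 1997.
10. A. Gamburd, S. Hoory, M. Shahshahani, A. Shalev, B. Virág. On the girth of random Cayley graphs. *Random Structures Algorithms* 35 (2009), 100–117.
11. N. Gisin. Bell inequalities: many questions, a few answers. arXiv:quant-ph/0702021.
12. T. Ito, H. Imai, D. Avis. Bell inequalities stronger than the CHSH inequality for 3-level isotropic states. *Phys. Rev. A* 73 (2006), 042109.
13. J. Kahn, J. Park. An isoperimetric inequality for the Hamming cube and some consequences. *Proc. Amer. Math. Soc.* 148 (2020), 4213–4224. Numbering as in arXiv:1909.04274.
14. J. Nešetřil, V. Rödl. Chromatically optimal rigid graphs. *J. Combin. Theory Ser. B* 46 (1989), 133–141.
15. S. Poljak, D. Turzík. Max-cut in circulant graphs. *Discrete Math.* 108 (1992), 379–392.
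16. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012), 389–434.
17. B. S. Tsirelson. Quantum analogues of the Bell inequalities. The case of two spatially separated domains. *J. Soviet Math.* 36 (1987), 557–570.
18. T. Vértesi. More efficient Bell inequalities for Werner states. *Phys. Rev. A* 78 (2008), 032112.
19. Y.-G. Yang, C. Qian. Schmidt rank and the attainment of maximal Bell violations. arXiv:2612.25533.
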